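# Dependence on the resolvent parameter in viscosity approximation methods for accretive mappings and nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonexpansive mapping and $A$ an $m$-accretive mapping in a uniformly smooth Banach space, with $Z=F(S)\cap A^{-1}(0)\ne\emptyset$. The viscosity scheme of Chang, Lee and Chan finds a point of $Z$ under the condition $F(SJ_r)=Z$, where $J_r$ is the resolvent of $A$. We prove that this condition is independent of $r$, for all such pairs $(S,A)$, if and only if every face of the unit ball is closed. If some face is not closed, every $G_\delta$ subset of $(0,\infty)$ is the set of parameters satisfying the condition for some pair, and in a separable space no other set occurs. If the unit ball of an ultrapower has only closed faces, the condition for one $r$ gives strong convergence for all sequences of resolvent parameters and relaxation parameters lying in compact subsets of $(0,\infty)$ and $(0,1)$ respectively. No bounded variation assumption is needed for this.

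*AMS Mathematics Subject Classification:* 47H09; Secondary 47H06, 47J25, 46B20.

*Key words and phrases:* Viscosity approximation method; accretive mapping; resolvent parameter; face of the unit ball; uniformly smooth.

## 1. Introduction and preliminaries

In what follows $E$ is a real Banach space, $B$ is its closed unit ball and $J$ is its normalized duality mapping. We write $F(S)$ for the fixed point set of a mapping $S$. The letter $f$ always denotes a contraction of $E$, with constant $\alpha\in(0,1)$.

Recall that a possibly multivalued mapping $A$ in $E$ is *$m$-accretive* if each resolvent $J_r=(I+rA)^{-1}$, $r>0$, is a nonexpansive mapping defined on all of $E$. In this case $F(J_r)=A^{-1}(0)$, and the resolvent identity and its standard consequence hold:
$$J_rx=J_s\Big(\frac sr x+\Big(1-\frac sr\Big)J_rx\Big),\qquad \|J_rx-J_sx\|\le\Big|1-\frac sr\Big|\,\|x-J_rx\|. \tag{1.1}$$
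We call $(S,A)$ a *consistent pair* if $S:E\to E$ is nonexpansive, $A$ is $m$-accretive and the closed set
$$Z=F(S)\cap A^{-1}(0)$$
is nonempty. Clearly $Z\subset F(SJ_r)$ for all $r>0$. Translating the variables, we may always move a chosen point of $Z$ to the origin.

Building on Kim and Xu [10], Chang, Lee and Chan [6] studied the scheme
$$\begin{cases}x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\\ \quad y_n=\beta_nx_n+(1-\beta_n)SJ_rx_n,\end{cases}\qquad n\ge0, \tag{1.2}$$
where $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$ and
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sup\beta_n<1,\quad\sum\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\big)<\infty. \tag{1.3}$$
Their Theorem 2.1 gives strong convergence to a point of $Z$ in any uniformly smooth space, provided that
$$F(SJ_r)=Z. \tag{1.4}$$
The number $r$ may be chosen freely in (1.2), but it also occurs in the hypothesis (1.4). This suggests a question: *if (1.4) holds for one $r$, does it hold for the others?*

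In strictly convex spaces conditions of this kind hold automatically; see Bruck [4, Lemma 3] and Bruck and Reich [5]. Without strict convexity they are usually assumed, as in [6]. Bauschke [3] imposed such a condition on a finite product and its cyclic permutations, and Suzuki [13] showed that the condition on the product implies the others. We know of no earlier study of the dependence of (1.4) on $r$. For variable parameters, Aoyama and Toyoda [2] proved strong convergence without bounded variation assumptions for strongly nonexpansive sequences. The mappings in (1.2) need not be strongly nonexpansive when $E$ is not strictly convex.

The purpose of this paper is to answer the question. Put
$$\Lambda(S,A)=\{r>0:F(SJ_r)=Z\}.$$
For a separable uniformly smooth space, Theorems 2.1–2.3 give the following complete list.

| Geometry of $B$ | Sets that occur as $\Lambda(S,A)$ |
|---|---|
| strictly convex | only $(0,\infty)$ |
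| not strictly convex, all faces closed | $\emptyset$ and $(0,\infty)$ |
| some face not closed | all $G_\delta$ subsets of $(0,\infty)$ |

The first row is the known case. The same list describes, without separability, the sets of $r$ for which (1.2) converges to a point of $Z$ for a given $f$. For instance, in a suitable uniformly smooth renorming of $\ell^2$ there are $S$, $A$ and $f$ for which (1.2) finds a common element exactly when $r$ is irrational. Theorem 2.4 applies the positive result to variable parameters.

Our proofs use the order and the facial cones of Alfsen and Effros [1]. The action of nonexpansive mappings on faces of balls was used by Lins [11] to characterize uniqueness of the fixed point of a single mapping, in particular for polyhedral norms. That is the closest precedent we know for the method of Theorem 2.1.

We now collect the definitions and lemmas that will be used.

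**Definition 1.1.** A *face* of a convex set $L$ is a nonempty convex set $\Phi\subset L$ such that $a,b\in\Phi$ whenever $a,b\in L$ and $ta+(1-t)b\in\Phi$ for some $t\in(0,1)$. We say that $E$ has *closed faces* if every face of $B$ is norm closed.

Every face of $B$ other than $B$ lies in the unit sphere. Strictly convex spaces and finite-dimensional spaces have closed faces.

**Definition 1.2** ([1]). Write $v\preceq x$ if $\|v\|+\|x-v\|=\|x\|$, and put
$$C(x)=\{v\in E:v\preceq\lambda x\text{ for some }\lambda>0\}.$$

For $\varphi\in E^*$ of norm one, $K_\varphi=\{v:\varphi(v)=\|v\|\}$ is a closed convex cone on which the norm is additive. If $x\in K_\varphi$, the inequalities $\varphi(v)\le\|v\|$ and $\varphi(x-v)\le\|x-v\|$ show that
$$v\preceq x\iff v\in K_\varphi\ \text{ and }\ x-v\in K_\varphi. \tag{1.5}$$
For $x\neq0$, this has the following immediate consequences.

- $C(x)$ is a convex cone on which the norm is additive, and its unit vectors form a face of $B$.
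- If $v\in C(x)$, then $C(v)\subset C(x)$.
- If $E$ is smooth and $0\ne v\in C(x)$, then $Jv$ is a positive multiple of $Jx$.

**Lemma 1.1.** *Let $E$ have closed faces.*

(a) *If $x\ne0$, then $C(x)$ is closed, and there is $\delta>0$ such that $v\preceq x$ whenever $v\in C(x)$ and $\|v\|\le\delta$.*

(b) *If $\xi_0,\xi_1,\dots$ have the same positive norm and $\xi_j\in C(\xi_{j+1})$ for all $j$, then $\xi_{i+1}\in C(\xi_i)$ for some $i$.*

*Proof.* (a) The unit vectors of $C(x)$ form a closed set, so $C(x)$ is closed. If no $\delta$ works, choose $v_n\in C(x)$ with $\|v_n\|\le4^{-n}$ and $v_n\not\preceq x$. Then $v=\sum2^nv_n\in C(x)$, so $v\preceq\lambda x$ for some $\lambda>0$. By (1.5), $2^nv_n\preceq v$, and hence $v_n\preceq2^{-n}\lambda x\preceq x$ for large $n$. This is a contradiction.

(b) The unit vectors of $P=\bigcup_jC(\xi_j)$ form an increasing union of faces, which is a face. Thus $P$ is a closed convex cone, and the norm is additive on it. The vector $\xi=\sum2^{-j}\xi_j$ lies in $P$, hence in some $C(\xi_i)$. Since $2^{-i-1}\xi_{i+1}\preceq\xi$, we get $\xi_{i+1}\in C(\xi_i)$. □

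**Lemma 1.2.** *Let $T:E\to E$ be nonexpansive, with $T0=0$ and $\|Tx\|=\|x\|$. If $v\preceq x$, then $\|Tv\|=\|v\|$ and $Tv\preceq Tx$.*

*Proof.* Equality must hold throughout in
$$\|Tx\|\le\|Tv\|+\|Tx-Tv\|\le\|v\|+\|x-v\|=\|x\|.\qquad\square$$

**Lemma 1.3** (Ekeland [7]). *If $Z\subset E$ is nonempty and closed and $h:Z\to[0,\infty)$ is continuous, there is $p\in Z$ such that $h(p)<h(q)+\|q-p\|$ for all $q\in Z\setminus\{p\}$.*

**Lemma 1.4** (Xu [14]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 1.5** (Xu [15]). *Let $E$ be uniformly smooth and let $T:E\to E$ be nonexpansive with $F(T)\neq\emptyset$. As $t\to0^+$, the solution of $z_t=tf(z_t)+(1-t)Tz_t$ converges strongly to the unique $z\in F(T)$ satisfying*
$$\langle f(z)-z,J(x-z)\rangle\le0,\qquad\forall x\in F(T). \tag{1.6}$$

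For $T=SJ_r$ we denote these points by $z_{t,r}$ and $z_r(f)$. The pair $(SJ_r,0)$ satisfies (1.4) trivially. Applying [6, Theorem 2.1] to this pair shows that, under (1.3), the sequence (1.2) always converges to $z_r(f)$. Hence, in a uniformly smooth space,
$$\Lambda(S,A,f)=\{r>0:z_r(f)\in Z\}$$
is the set of parameters for which the scheme finds a common element. It contains $\Lambda(S,A)$.

We say that $E$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point. Uniformly smooth spaces have this property [8].

Finally, let $A=I-T$ with $T:E\to E$ nonexpansive. Then $A$ is $m$-accretive, and $v=J_rSv$ means that $Sv=v+r(v-Tv)$. Therefore
$$F(SJ_r)=\{Sv:v=(1-t)Sv+tTv\},\qquad t=\frac r{1+r}. \tag{1.7}$$

## 2. Main results

**Theorem 2.1.** *Let $E$ have closed faces and the fixed point property. Let $(S,A)$ be a consistent pair and let $r,s>0$.*

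(a) *If $p\in Z$ and $x\in F(SJ_r)\setminus\{p\}$, there is $x'\in F(SJ_s)\setminus\{p\}$ with $x'-p\preceq x-p$.*

(b) *$F(SJ_r)=Z$ if and only if $F(SJ_s)=Z$.*

(c) *If $E$ is uniformly smooth and $z_r(f)\in Z$, then $z_s(f)=z_r(f)$.*

*Proof.* The proof has four steps. In the first two we assume, as we may, that $p=0$.

(I) *We place $x$ and $J_rx$ in a common facial cone.*

Put $y=J_rx$, so that $Sy=x$. Choose $0<\rho<\min\{r,s\}$ and set
$$\bar x=\frac\rho rx+\Big(1-\frac\rho r\Big)y.$$
By (1.1), $J_\rho\bar x=y$. Since $S$ and the resolvents fix $0$, we have $\|x\|\le\|y\|\le\|x\|$ and $\|y\|\le\|\bar x\|\le\|x\|$. Thus
$$\|x\|=\|y\|=\|\bar x\|. \tag{2.1}$$
It follows that $\frac\rho rx\preceq\bar x$ and $(1-\frac\rho r)y\preceq\bar x$. Hence $x,y\in C(\bar x)$.

(II) *We prove* (a).

Choose $\delta>0$ for which Lemma 1.1(a) holds at both $y$ and $\bar x$. The set
$$\Sigma=\{v\in C(y):\|v\|=\delta\}$$
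is nonempty, bounded, closed and convex. Define a nonexpansive mapping by
$$Uv=J_\rho\Big(\Big(1-\frac\rho s\Big)v+\frac\rho sSv\Big).$$

Let $v\in\Sigma$. Then $v\preceq y$, so Lemma 1.2 and (2.1) give
$$\|Sv\|=\delta,\qquad Sv\preceq x. \tag{2.2}$$
Both $v$ and $Sv$ lie in $C(\bar x)$. Consequently $w=(1-\frac\rho s)v+\frac\rho sSv$ lies in $C(\bar x)$ and has norm $\delta$, so $w\preceq\bar x$. Lemma 1.2, now applied to $J_\rho$, gives $\|J_\rho w\|=\delta$ and $J_\rho w\preceq y$. Hence $U(\Sigma)\subset\Sigma$.

Let $v\in\Sigma$ be a fixed point of $U$. Then
$$\frac{Sv-v}{s}=\frac{w-v}{\rho}\in Av,$$
that is, $v=J_sSv$. So $x'=Sv$ is fixed by $SJ_s$, and $0\ne x'\preceq x$ by (2.2).

(III) *We prove* (b).

Suppose that $F(SJ_s)=Z$ but there is $x\in F(SJ_r)\setminus Z$. Choose $p\in Z$ by Lemma 1.3 with $h(q)=\|x-q\|$. Part (a) gives $x'\in Z\setminus\{p\}$ with $h(p)=h(x')+\|x'-p\|$, contrary to the choice of $p$. The converse follows by symmetry.

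(IV) *We prove* (c).

Let $z=z_r(f)\in Z$ and $x\in F(SJ_s)\setminus\{z\}$. Part (a), with $r$ and $s$ interchanged, gives $x'\in F(SJ_r)$ with $0\neq x'-z\preceq x-z$. Then $J(x-z)$ is a positive multiple of $J(x'-z)$, so $\langle f(z)-z,J(x-z)\rangle\le0$. Thus $z$ solves (1.6) for $T=SJ_s$, and uniqueness gives $z=z_s(f)$. □

The next theorem shows that a single nonclosed face destroys this independence.

**Theorem 2.2.** *Let $E$ be a Banach space whose unit ball has a face that is not closed, and let $G\subset(0,\infty)$ be a $G_\delta$ set. There are nonexpansive mappings $S,T:E\to E$ with relatively compact ranges such that, for $A=I-T$,*
$$Z=\{0\},\qquad\Lambda(S,A)=G.$$
*If $E$ is uniformly smooth, then also $\Lambda(S,A,f)=G$ for a suitable constant mapping $f$.*

*Proof.* Let $\Phi$ be a nonclosed face. It is convex and misses the open unit ball, so some $\varphi\in E^*$ of norm one equals $1$ on $\Phi$. Put $K=K_\varphi$ and $P=[0,\infty)\Phi$. Then $P$ is a convex subcone of $K$. We proceed in five steps.

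(I) *For each $y\in P$ there is $e\in\Phi$ with $y-e\notin K$.*

Otherwise, since $K$ is closed, $y-e\in K$ for every $e\in\overline\Phi$. Fix such an $e$. Then $\|y\|=1+\|y-e\|$. The point $y/\|y\|\in\Phi$ therefore either equals $e$ or is a proper convex combination of $e$ and $(y-e)/\|y-e\|$. In both cases $e\in\Phi$. This makes $\Phi$ closed, a contradiction.

(II) *There are $e_n\in\Phi$, numbers $0<\varepsilon_n\le2^{-n}$ $(n\ge0)$ with $\varepsilon_0=1$, and functionals $\psi_n\in E^*$ $(n\ge1)$, nonnegative on $K$, such that the vectors $w_n=\varepsilon_ne_n$ satisfy*
$$\psi_n(w_n)=1,\qquad\sum_{m\ge0,\ m\ne n}\psi_n(w_m)\le2^{1-n}\qquad(n\geq1). \tag{2.3}$$

Take any $e_0\in\Phi$. At stage $n\ge1$, first choose $\varepsilon_n\in(0,2^{-n}]$ with $\varepsilon_n\|\psi_m\|\le2^{-n}$ for $1\le m<n$. Apply (I) to $y=2^n\varepsilon_n^{-1}(w_0+\dots+w_{n-1})$. This gives $e_n\in\Phi$ with
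$$2^n(w_0+\dots+w_{n-1})-w_n\notin K.$$
Separating this point from the closed convex cone $K$, we obtain $\psi_n\in E^*$, nonnegative on $K$, with
$$\psi_n(w_n)>2^n\psi_n(w_0+\dots+w_{n-1})\ge0.$$
Normalize so that $\psi_n(w_n)=1$. The terms with $m<n$ in (2.3) then add up to less than $2^{-n}$. The later choices ensure that $\psi_n(w_m)\le2^{-m}$ for $m>n$. This proves (2.3).

(III) *We construct a family of mutually incomparable geodesics in $K$.*

For $n\ge1$ put $\tau_n=\sum_{m\ge n}\varepsilon_m\le1$. For $\tau\in[0,\tau_1]$, let $l_n(\tau)$ be the length of $[\tau_{n+1},\tau_n]\cap[0,\tau]$. Each $l_n$ is nondecreasing, and $\sum_nl_n(\tau)=\tau$.

For $t\in[0,1]$, put $c_n(t)=t$ when $n$ is odd and $c_n(t)=1-t$ when $n$ is even. Define
$$\gamma_t(\tau)=\sum_{n\ge1}l_n(\tau)\big(c_n(t)e_n+(1-c_n(t))e_0\big).$$
The norm agrees with $\varphi$ on $K$. Hence
$$\gamma_t(\tau)\in K,\qquad\gamma_t(0)=0,\qquad\|\gamma_t(\tau)-\gamma_t(\sigma)\|=|\tau-\sigma|,\qquad\gamma_t=(1-t)\gamma_0+t\gamma_1. \tag{2.4}$$

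Fix $\tau>0$. The vector $\gamma_t(\tau)$ is a series in the $w_m$, $m\geq0$, with coefficients in $[0,1]$. The coefficient of $w_n$ is $c_n(t)$ as soon as $\tau_n\le\tau$. By (2.3),
$$\psi_n(\gamma_t(\tau))-c_n(t)\to0\qquad(n\to\infty).$$
Suppose that $\sigma,\tau>0$ and $\gamma_s(\sigma)-\gamma_t(\tau)\in K$. Apply $\psi_n$ and let $n\to\infty$. The odd indices give $s\ge t$, and the even indices give $1-s\ge1-t$. Together with (1.5), this proves
$$\sigma,\tau>0,\quad\gamma_t(\tau)\preceq\gamma_s(\sigma)\quad\Longrightarrow\quad t=s. \tag{2.5}$$

(IV) *We define $S$ and $T$ and compute $\Lambda(S,A)$.*

The set $N=\{r/(1+r):r\in(0,\infty)\setminus G\}$ is an $F_\sigma$ subset of $(0,1)$. Write $N=\bigcup_{k\ge1}N_k$ with each $N_k$ compact, possibly empty. Put
$$X=\{0\}\cup\bigcup_{k\ge1}\{\gamma_t(\tau_k):t\in N_k\}.$$
The $k$th set in the union is compact and consists of vectors of norm $\tau_k$, and $\tau_k\to0$. So $X$ is compact. Define
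$$g(v)=\max\Big\{0,\ \max_{x\in X}\big(\|x\|-\|x-v\|\big)\Big\},\qquad v\in E.$$
This function is $1$-Lipschitz, and $0\le g(v)\le\min\{\|v\|,\tau_1\}$. For $v\ne0$,
$$g(v)=\|v\|\iff v\preceq x\ \text{ for some }x\in X. \tag{2.6}$$

Set
$$Sv=\gamma_0(g(v)),\qquad Tv=\gamma_1(g(v)).$$
By (2.4) these mappings are nonexpansive, fix $0$, and take their values in compact arcs in $K$. If $Sv=Tv=v$, then (2.5) forces $g(v)=0$, so $v=0$. Thus $Z=\{0\}$.

Let $t=r/(1+r)$. By (2.4), the equation in (1.7) reads
$$v=\gamma_t(g(v)). \tag{2.7}$$
Every solution satisfies $\|Sv\|=g(v)=\|v\|$. Hence $r\notin\Lambda(S,A)$ exactly when (2.7) has a nonzero solution.

If $t\in N_k$, then $v=\gamma_t(\tau_k)\in X$ satisfies $g(v)=\tau_k$, so it is a nonzero solution. Conversely, let $v\neq0$ solve (2.7). By (2.6),
$$\gamma_t(\|v\|)=v\preceq\gamma_s(\tau_k)$$
for some $k$ and some $s\in N_k$. Now (2.5) gives $t=s\in N$. Therefore $\Lambda(S,A)=G$.

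(V) *We identify the parameters for which the iteration succeeds.*

Let $E$ be uniformly smooth and take $f\equiv e_0$. If $r\in G$, then $z_r(f)=0$. If $r\notin G$, there is a nonzero $x\in F(SJ_r)\subset K$. Since $Jx=\|x\|\varphi$,
$$\langle f(0)-0,Jx\rangle=\|x\|>0.$$
So $0$ does not solve (1.6), and $z_r(f)\notin Z$. □

We can now give the classification.

**Theorem 2.3.** *Let $E$ be uniformly smooth. As $(S,A)$ ranges over all consistent pairs and $f$ over all contractions, the sets $\Lambda(S,A,f)$ are exactly:*

(a) *the set $(0,\infty)$, if $E$ is strictly convex;*

(b) *the sets $\emptyset$ and $(0,\infty)$, if $E$ has closed faces and is not strictly convex;*

(c) *the $G_\delta$ subsets of $(0,\infty)$, if $E$ does not have closed faces.*

*The same holds for the sets $\Lambda(S,A)$, provided that $E$ is separable in case* (c). *With or without separability, condition (1.4) is independent of $r$ for all consistent pairs if and only if $E$ has closed faces.*

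*Proof.* We treat the three cases in turn. The pair $(I,0)$ realizes $(0,\infty)$ in every space.

(I) *Case* (a).

Assume $0\in Z$ and let $x\in F(SJ_r)$. The derivation of (2.1) used no assumption on $E$. By strict convexity, (2.1) gives $x=J_rx$, and then $Sx=x$. Thus (1.4) always holds.

(II) *Case* (b).

By Theorem 2.1, only $\emptyset$ and $(0,\infty)$ can occur. Choose distinct unit vectors $e,e'$ and a norm-one functional $\varphi$ with $\varphi(e)=\varphi(e')=1$. Put
$$Sv=\varphi(v)e,\qquad Tv=\varphi(v)e',\qquad A=I-T.$$
Then $Z=\{0\}$. Taking $v=(1-t)e+te'$ in (1.7) shows that $e\in F(SJ_r)$ for every $r$. For $f\equiv e$ we get $z_r(f)=e\notin Z$. So $\Lambda(S,A)=\Lambda(S,A,f)=\emptyset$.

(III) *Case* (c).

Theorem 2.2 realizes every $G_\delta$ set. For the converse, the defining equation of $z_{t,r}$ and (1.1) give
$$t(1-\alpha)\|z_{t,r}-z_{t,s}\|\le\Big|1-\frac sr\Big|\,\|z_{t,r}-J_rz_{t,r}\|.$$
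Thus the functions $h_n(r)=\operatorname{dist}(z_{1/n,r},Z)$, $n\geq 2$, are continuous. By Lemma 1.5 they converge pointwise to $\operatorname{dist}(z_r(f),Z)$. It follows that
$$\Lambda(S,A,f)=\bigcap_{k\ge2}\ \bigcup_{n\ge k}\{r:h_n(r)<1/k\}$$
is a $G_\delta$ set.

Now identify $u\in E$ with the constant mapping with value $u$. For fixed $t$ and $r$, the point $z_{t,r}$ depends nonexpansively on $u$, and it equals $u$ when $u\in F(SJ_r)$. Hence $u\mapsto z_r(u)$ is a nonexpansive retraction of $E$ onto $F(SJ_r)$. If $\{u_i\}$ is dense in $E$, then, since $Z$ is closed,
$$\Lambda(S,A)=\bigcap_i\Lambda(S,A,u_i).$$
This is again a $G_\delta$ set.

The last assertion of the theorem follows from Theorems 2.1 and 2.2. □

We next allow $r$ to change at every step. Recall that the *ultrapower* $\widetilde E$ along a free ultrafilter $\mathcal U$ on $\mathbb N$ consists of the classes $[v_k]$ of bounded sequences in $E$, with norm $\lim_{\mathcal U}\|v_k\|$; see [9]. It contains $E$ as the classes of constant sequences. If $E$ is uniformly smooth, so is $\widetilde E$, and
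$$\langle[u_k],J[v_k]\rangle=\lim_{\mathcal U}\langle u_k,Jv_k\rangle.$$
The ultrapower has closed faces if $E$ is finite-dimensional or uniformly convex. Example 2.1(b) below gives a space of neither kind for which it has closed faces.

**Theorem 2.4.** *Let $E$ be a uniformly smooth space with an ultrapower $\widetilde E$ that has closed faces. Let $(S,A)$ be a consistent pair, and suppose that $z=z_r(f)\in Z$ for one $r>0$; this holds in particular under (1.4). Assume that*

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $0<\inf\beta_n\le\sup\beta_n<1$;

(iii) $0<\inf r_n\le\sup r_n<\infty$.

*Then, for every $x_0\in E$, the sequence defined by*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)SJ_{r_n}x_n\big) \tag{2.8}$$
*converges strongly to $z$.*

*Proof.* Assume $z=0$. Put $u=f(0)$, $\kappa=1-\alpha$ and $a_n=\|x_n\|$. Let $b_n=\langle u,Jx_n\rangle/a_n$, with $b_n=0$ if $a_n=0$. Applying the norming functional of $x_{n+1}$ to (2.8) gives
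$$a_{n+1}\le(1-\kappa\alpha_n)a_n+\alpha_nb_{n+1}. \tag{2.9}$$
Since $|b_n|\le\|u\|$, we have $a_n\le\max\{a_0,\|u\|/\kappa\}$ and $a_{n+1}\le a_n+\alpha_n\|u\|$. Suppose that $a_n\not\to0$. We reach a contradiction in four steps.

(I) *There are $l>0$ and indices $n_k\to\infty$ such that*
$$\liminf_kb_{n_k}>0,\qquad\lim_ka_{n_k+j}=l\quad\text{for every }j\ge0. \tag{2.10}$$

If $a_n\to l>0$, then $\limsup b_n>0$ by (2.9) and Lemma 1.4, and (2.10) follows.

If $\{a_n\}$ does not converge, we use a variant of Maingé's choice of indices [12]. Take
$$\liminf a_n<l<l'<\limsup a_n,$$
and choose $p_k<q_k$ with $p_k\to\infty$, $a_{p_k}<l$ and $a_{q_k}>l'$. Let $n_k-1$ be the last index $n\in[p_k,q_k]$ with $a_n\le l$. Then
$$l<a_n\le l+(n-n_k+1)\|u\|\sup_{i\ge p_k}\alpha_i\qquad(n_k\le n\le q_k).$$
Taking $n=q_k$ shows that $q_k-n_k\to\infty$. Hence $a_{n_k+j}\to l$ for each $j$. Also, (2.9) and $a_{n_k-1}\le l<a_{n_k}$ give $b_{n_k}>\kappa l$.

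(II) *We pass to the ultrapower.*

Put $\widetilde S[v_k]=[Sv_k]$. Let the graph of $\widetilde A$ consist of the pairs $([v_k],[w_k])$, where both sequences are bounded and $w_k\in Av_k$. Accretivity passes to the limit. Taking $v_k=J_\rho u_k$ and $w_k=(u_k-v_k)/\rho$ for a bounded sequence $\{u_k\}$ shows that $\widetilde A$ is $m$-accretive, with resolvents $\widetilde J_\rho[u_k]=[J_\rho u_k]$. The pair $(\widetilde S,\widetilde A)$ has $0$ as a common element.

Define
$$\xi_j=[x_{n_k+j}],\qquad\theta_j=\lim_{\mathcal U}\beta_{n_k+j}\in(0,1),\qquad\rho_j=\lim_{\mathcal U}r_{n_k+j}\in(0,\infty),$$
and put $T_j=\widetilde S\widetilde J_{\rho_j}$. From (2.8), (1.1) and (2.10),
$$\xi_{j+1}=\theta_j\xi_j+(1-\theta_j)T_j\xi_j,\qquad\|\xi_j\|=l,\qquad\langle u,J\xi_0\rangle>0. \tag{2.11}$$

(III) *There is a fixed point $\zeta$ of $\widetilde S\widetilde J_r$ with $\langle u,J\zeta\rangle>0$.*

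Since $\|T_j\xi_j\|\le l$, (2.11) forces $\|T_j\xi_j\|=l$ and $\xi_j,T_j\xi_j\in C(\xi_{j+1})$. By Lemma 1.1(b) there is $i$ with $\xi_{i+1}\in C(\xi_i)$. In particular $T_i\xi_i\in C(\xi_i)$.

Choose $\delta$ for $\xi_i$ by Lemma 1.1(a). By Lemma 1.2, $T_i$ maps the bounded closed convex set $\{v\in C(\xi_i):\|v\|=\delta\}$ into itself. So it has a fixed point $\eta$ in this set.

Theorem 2.1(a), applied in $\widetilde E$, now gives a nonzero $\zeta\in F(\widetilde S\widetilde J_r)$ with $\zeta\preceq\eta$. Both $\zeta$ and $\xi_0$ are nonzero elements of $C(\xi_i)$. Hence $J\zeta$ is a positive multiple of $J\xi_0$, and $\langle u,J\zeta\rangle>0$.

(IV) *This contradicts $z_r(f)=0$.*

Write $z_t=z_{t,r}$ and regard it as a point of $\widetilde E$. Since $\widetilde S\widetilde J_r$ is nonexpansive and fixes $\zeta$,
$$\|z_t-\zeta\|^2\le t\langle f(z_t)-\zeta,J(z_t-\zeta)\rangle+(1-t)\|z_t-\zeta\|^2.$$
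Thus $\langle f(z_t)-z_t,J(z_t-\zeta)\rangle\ge0$. As $t\to0^+$ we have $z_t\to0$, and continuity of $J$ gives $\langle u,J\zeta\rangle\le0$. This contradicts (III). □

All three cases of Theorem 2.3 occur among renormings of $\ell^2$.

**Example 2.1.** Let $W=\mathbb R\oplus_2\ell^2$ have Hilbert norm $|\cdot|$ and unit ball $B_W$. For a nonempty bounded closed convex symmetric set $L\subset\ell^2$, let $E_L$ be $W$ renormed with the unit ball
$$B_W+(\{0\}\times L).$$

The dual norm is the sum of $|\cdot|$ and a bounded seminorm. If $h_n,h_n'$ are dual unit vectors whose sums have dual norms tending to $2$, then $|h_n|+|h_n'|-|h_n+h_n'|\to0$. Hence $h_n/|h_n|-h_n'/|h_n'|\to0$, and renormalizing gives $h_n-h_n'\to0$. So the dual norm is uniformly convex, and $E_L$ is uniformly smooth.

A functional $h$ with $|h|=1$ attains its maximum over the new ball on the set $h+(\{0\}\times L_h)$, where $L_h$ is the set of its maximizers on $L$. Every proper face lies in one of these sets. For $h=(\pm1,0)$ we have $L_h=L$.

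(a) For $L=\{0\}$ the space is Hilbert.

(b) Let $L$ be the unit ball of $\ell^2$. Then $L_h$ is a point for all other $h$. So the proper faces are points and two translates of $L$. The space has closed faces and is not strictly convex. The norm of $(a,v)$ depends only on $|a|$ and $|v|$. The ultrapower is therefore the same construction over a larger Hilbert space, and Theorem 2.4 applies.

(c) Let $L=\{v:|v_n|\le2^{-n}\text{ for all }n\}$. The points with $v_n=2^{-n}$ for all large $n$ form a dense proper face of $L$. So $E_L$ has a nonclosed face. Theorem 2.2 now applies, for example with $G$ the set of positive irrationals.

**Remark 2.1.** The fixed point property cannot be omitted from Theorem 2.1(b). Consider $c_0$. In a proper face of its unit ball, choose $x$ with the fewest coordinates of modulus one. The face then consists of all points of the ball that agree with $x$ in those coordinates, so it is closed. Now let
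$$Sv=(v_0,v_0,v_1,v_2,\dots),\qquad Tv=(v_0,-v_0,v_1,v_2,\dots),\qquad A=I-T.$$
Here $Z=\{0\}$. The equation in (1.7) says that $(1-2t)v_0=v_1=v_2=\cdots$. It has a nonzero solution in $c_0$ only for $t=1/2$, and then $Sv\neq0$. Thus $\Lambda(S,A)=(0,\infty)\setminus\{1\}$.

**Remark 2.2.** By (1.7), the results also settle the corresponding question for Bruck's lemma on convex combinations. Let $E$ have the fixed point property. Then $E$ has closed faces if and only if, for all nonexpansive $S,T:E\to E$ with a common fixed point, the identity
$$F((1-t)S+tT)=F(S)\cap F(T)$$
holds either for every $t\in(0,1)$ or for none.
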